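# Binary objectives of arbitrary complexity, positional for Eve and, under finite branching, for Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-duration games between Eve and Adam on edge-labelled graphs. Casares, Ohlmann and Vandenhove gave a $\boldsymbol\Pi^0_3$-complete objective that is positional for Eve, and Sun gave a $\boldsymbol\Sigma^0_4$-complete one over three letters. For both, Adam needs memory already on finitely branching graphs. We prove in ZFC that every subset of $\{0,1\}^\omega$, Borel or not, is Wadge equivalent to an objective over $\{0,1\}$ that is positional for Eve over all graphs, and positional for Adam over all graphs in which his vertices have finite out-degree. The restriction on Adam cannot be removed. These objectives are in general not prefix-independent. A second construction, which concerns Eve only, reduces every subset of $\{0,1\}^\omega$ to a prefix-independent positional objective over $\{0,1\}$. It yields such objectives complete for each of the classes $\boldsymbol\Sigma^0_\alpha,\boldsymbol\Pi^0_\alpha$ ($3\le\alpha<\omega_1$) and $\boldsymbol\Sigma^1_n,\boldsymbol\Pi^1_n$ ($n\geq1$).

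## 1 Context and contribution

A *game graph* is a directed graph of any cardinality, without dead-ends, whose edges carry letters from a countable alphabet $C$ and whose vertices are divided between Eve and Adam. The owner of the current vertex picks the next edge. Eve wins the resulting infinite path if its label lies in the *objective* $W\subseteq C^\omega$, and Adam wins otherwise.

A *positional* strategy fixes one outgoing edge at each vertex of its player. We call $W$ *positional for a player* over a class of graphs if, in each of these graphs, a single positional strategy wins from all vertices from which that player can win. Without qualification, *positional* means positional for Eve over all graphs. An objective is *prefix-independent* if adding or deleting a finite prefix never affects membership.

We compare objectives by continuous reductions. We write $A\le_W B$ if $A=f^{-1}(B)$ for some continuous $f$, and call $A$ and $B$ *Wadge equivalent* if each reduces to the other. We work in ZFC and follow [9] for the Borel and projective classes.

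How complex can a positional objective be? Casares, Ohlmann, Skrzypczak and Walukiewicz [3] gave complete examples for $\boldsymbol\Sigma^0_3$ and for infinite levels of the difference hierarchy over $\boldsymbol\Sigma^0_2$. Casares, Ohlmann and Vandenhove [4] proved that $\mathsf{SumToInfinity}$, the set of integer sequences whose partial sums tend to $+\infty$, is positional and $\boldsymbol\Pi^0_3$-complete. They asked whether every Borel level has a complete positional objective. The highest level we know of in the literature is reached by Sun [12], with a $\boldsymbol\Sigma^0_4$-complete example over three letters. Sun asks about $\boldsymbol\Pi^0_4$ and beyond, and whether two letters suffice for $\boldsymbol\Sigma^0_4$.

The last two examples are one-sided. For Sun's objective, Adam may need infinite memory on a finite graph [12]. For $\mathsf{SumToInfinity}$, let Adam own a ray $v_0\xrightarrow{1}v_1\xrightarrow{1}\cdots$ with a two-edge cycle labelled $-2n,\,2n+1$ at each $v_n$. He wins by taking each cycle once, but all his positional strategies lose.

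Some asymmetry is unavoidable. An objective that is positional for both players over all graphs is $\omega$-regular, hence in $\boldsymbol\Delta^0_3$. This is due to Bouyer, Randour and Vandenhove [2, Theorem 3.6], extending Colcombet and Niwiński [6]. (Over vertex-labelled graphs, Grädel and Walukiewicz [8] obtained a two-sided example at the third Borel level.) We show that this bound disappears entirely once Adam's branching is finite, even over two letters.

Define *paddings* by $p_1=\varepsilon$ and, for $m\ge2$,
$$p_m=\begin{cases}0^m&\text{if $m$ is odd,}\\ 11(01)^m&\text{if $m$ is even.}\end{cases}$$
For $x\in\{0,1\}^\omega$, let $m_i$ be the number with binary expansion $1x_0\dots x_{i-1}$, so that $m_0=1$ and $m_{i+1}=2m_i+x_i$. The *code* of $x$ is
$$\varphi(x)=x_0\,p_{m_1}\,x_1\,p_{m_2}\,x_2\,p_{m_3}\cdots .$$
An infinite word that is not a code has a shortest prefix that no code extends. We call the last letter of this prefix its *first error*. For $B\subseteq\{0,1\}^\omega$, let
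$$\mathsf{FirstError}(B)=\varphi(B)\cup\{w\in\{0,1\}^\omega\mid w\text{ is not a code and its first error is }1\}.$$

**Theorem 1.** *Every $A\subseteq\{0,1\}^\omega$ is Wadge equivalent to an objective $W\subseteq\{0,1\}^\omega$ that is*

1. *positional for Eve over all game graphs, and*
2. *positional for Adam over all game graphs in which his vertices have finite out-degree.*

*If $A$ is not clopen, $W$ can be taken of the form $\mathsf{FirstError}(B)$.*

In particular, each of the classes $\boldsymbol\Sigma^0_\alpha,\boldsymbol\Pi^0_\alpha$ ($1\le\alpha<\omega_1$) and $\boldsymbol\Sigma^1_n,\boldsymbol\Pi^1_n$ ($n\ge1$) has a complete binary objective with both properties. This answers the three questions above. By [2], the degree restriction in item 2 cannot be dropped.

Unlike the objectives of [4, 12], $\mathsf{FirstError}(B)$ is not prefix-independent. If only Eve's strategies matter, we can recover prefix-independence, still over two letters.

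**Theorem 2.** *For every $A\subseteq\{0,1\}^\omega$ there is a prefix-independent positional objective $\mathsf{Peaks}(A)\subseteq\{0,1\}^\omega$ with $A\le_W\mathsf{Peaks}(A)$. If $A$ belongs to $\boldsymbol\Sigma^0_\alpha$ or $\boldsymbol\Pi^0_\alpha$ with $3\le\alpha<\omega_1$, or to $\boldsymbol\Sigma^1_n$ or $\boldsymbol\Pi^1_n$ with $n\ge1$, then $\mathsf{Peaks}(A)$ belongs to the same class. Hence each of these classes has a complete, prefix-independent, positional objective over $\{0,1\}$.*

Both constructions start from a simple positional objective and single out a Cantor set of words on which Eve has no margin. Along such a word, the current vertex determines her position in the word, and so the winner can be prescribed arbitrarily.

Several ingredients are borrowed:

- Ordered residuals were used for safety objectives by Colcombet, Fijalkow and Horn [5]. Well-ordered monotone graphs and automata come from Ohlmann [10] and Ohlmann and Skrzypczak [11].
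- Copying the move made at a least occurrence of a vertex is the classical signature method [7, 8].
- Lemma 8 is the leftmost-branch argument of descriptive set theory [9].

A related phenomenon appears in the one-priority games of Bojańczyk, Casares, Manthe and Parys [1], where memoryless strategies suffice for an arbitrary Borel condition on a branch of a tree.

Section 2 computes the Wadge degree of $\mathsf{FirstError}(B)$ for a suitable $B$, and Section 3 proves its positionality. Section 4 proves Theorem 2. We leave open how complex a prefix-independent objective over an infinite alphabet can be if it has both properties of Theorem 1.

## 2 Wadge degree of $\mathsf{FirstError}$

We write $\partial A$ for the topological boundary of $A$. We write $w_{<n}$ for the first $n$ letters of $w$, and $w_{\ge n}$ for the rest. The next lemma says that it suffices to define a reduction between boundaries.

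**Lemma 3.** *Let $A,A'$ be sets of infinite words over countable alphabets, and let $F$ be a nonempty closed set containing $\partial A$. If there is a continuous $g\colon F\to\partial A'$ with $g^{-1}(A')=A\cap F$, then $A\le_W A'$.*

*Proof.* For each finite word $u$ with an extension in $F$, choose such an extension $z_u$. Since $g(z_u)\in\partial A'$, we can choose $y_u^+\in A'$ and $y_u^-\notin A'$ that agree with $g(z_u)$ on the first $|u|$ letters.

Let $f=g$ on $F$. For $x\notin F$, let $u$ be the longest prefix of $x$ with an extension in $F$. Put $f(x)=y_u^+$ if $x\in A$, and $f(x)=y_u^-$ otherwise. Then $f^{-1}(A')=A$.

Outside $F$, both $u$ and membership in $A$ are locally constant, so $f$ is continuous there. Now let $x\in F$ and $k\in\mathbb N$. Choose $n\ge k$ such that $g(z)_{<k}=g(x)_{<k}$ for all $z\in F$ extending $x_{<n}$. If $x'\notin F$ extends $x_{<n}$, then so does the word $u$ associated with $x'$. Hence $f(x')_{<k}=g(z_u)_{<k}=g(x)_{<k}$, and $f$ is continuous at $x$. ∎

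**Proposition 4.** *If $A\subseteq\{0,1\}^\omega$ is not clopen, then $A$ is Wadge equivalent to $\mathsf{FirstError}(B)$ for some $B$.*

*Proof.* The set $\partial A$ is closed and nonempty, so there is a continuous retraction $\rho\colon\{0,1\}^\omega\to\partial A$ [9, Proposition 2.8]. Let $B=\rho^{-1}(A)$ and $W=\mathsf{FirstError}(B)$.

The map $\varphi$ is continuous and injective, so it is a homeomorphism onto the compact set $K$ of codes. Outside $K$, membership in $W$ is decided by a finite prefix. Every prefix of a code can be continued to an even padding. That padding contains both letters, so either first error can then be made. Therefore $\partial W=K$.

Lemma 3 with $F=\partial A$ and $g=\varphi|_F$ gives $A\le_W W$. With $F=K$ and $g=\rho\circ\varphi^{-1}$, it gives $W\le_W A$. ∎

## 3 Positionality of $\mathsf{FirstError}$

We use a criterion that applies to both players.

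**Tie automata.** Our automata are deterministic and complete, with a possibly infinite, linearly ordered set of states and a transition function $\delta$. An automaton is *monotone* if $q\le q'$ implies $\delta(q,c)\le\delta(q',c)$ for every letter $c$.

Consider an automaton whose least state $\bot$ and greatest state $\top$ are sinks. Call the other states *live*, and call a run live if all its states are. It is a *tie automaton* if it has a live initial state and:

- **(T1)** it is monotone;
- **(T2)** each live state is reached from the initial state by exactly one finite word;
- **(T3)** no infinite word has live runs from two different states.

An objective *fits* the automaton if it contains every word whose run from the initial state reaches $\top$, and no word whose run reaches $\bot$. Nothing is required of the remaining words.

**Theorem 5.** *Let $W$ fit a tie automaton. Then $W$ is positional for Eve over the graphs in which her vertices have finite out-degree. If the states are well-ordered, then $W$ is positional for Eve over all graphs.*

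We first build the automaton for $\mathsf{FirstError}$, and then prove the criterion.

**Definition of $\mathcal A$.** The live states are the pairs $(s,m)$ where $m\ge1$ and $s$ is a suffix of $p_m$. The word $s$ is the part of the current padding still to be read. The initial state is $(\varepsilon,1)$. For $c\in\{0,1\}$, the transitions are
$$(\varepsilon,m)\xrightarrow{c}(p_{2m+c},\,2m+c),\qquad (cs,m)\xrightarrow{c}(s,m),\qquad (0s,m)\xrightarrow{1}\top,\qquad (1s,m)\xrightarrow{0}\bot .$$
From the initial state, the run on $w$ is live exactly when $w$ is a code. It reaches $\top$ exactly when the first error of $w$ is $1$. So $\mathsf{FirstError}(B)$ fits $\mathcal A$ for every $B$.

To order the states, take an end marker $*$ and set
$$1<*<0 .$$
Write $s\prec s'$ if $s*$ is lexicographically smaller than $s'*$. Let $(s,m)<(s',m')$ if $s\prec s'$, or if $s=s'$ and $m<m'$.

**Example 6.** If $x$ begins with $10$, then $m_1=3$ and $m_2=6$. The run on $\varphi(x)$ begins
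$$(\varepsilon,1)\xrightarrow{1}(000,3)\xrightarrow{0}(00,3)\xrightarrow{0}(0,3)\xrightarrow{0}(\varepsilon,3)\xrightarrow{0}(p_6,6).$$
These states are ordered as $(p_6,6)<(\varepsilon,1)<(\varepsilon,3)<(0,3)<(00,3)<(000,3)$. The word $101$ leads to $\top$, and $100000$ leads to $\bot$.

**Lemma 7.** *The automaton $\mathcal A$ is a well-ordered tie automaton.*

*Proof.* *Well-order.* Every suffix of a padding occurs in one of the four sequences
$$11(01)^j,\qquad 1(01)^j,\qquad (01)^j,\qquad 0^j\qquad(j\in\mathbb N).$$
Each sequence is increasing, because $s\prec s0t$ for all words $s,t$. A finite union of well-ordered subsets of a linear order is well-ordered. So $\prec$ well-orders these suffixes, and the states are well-ordered too.

*(T1).* The live states form three consecutive groups: first the $(1s,m)$, then the $(\varepsilon,m)$, then the $(0s,m)$. On the first and third groups, a letter either deletes the common first letter or acts as a constant. On the middle group, the letter $c$ acts by $m\mapsto(p_{2m+c},2m+c)$, which is increasing. So each letter is monotone on each group. To compare different groups, note that no padding contains $100$ or $011$.

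- The letter $1$ sends the first group to states whose word does not begin with $00$. It sends the middle group to states whose word begins with $00$, and these are larger. It sends the third group to $\top$.
- The letter $0$ sends the first group to $\bot$. It sends the middle group to states whose word begins with $11$. It sends the third group to states whose word does not begin with $11$, and these are larger.

*(T2).* The number $m$ determines the bits $x_0,\dots,x_{i-1}$ for which $m_i=m$. The only word leading to $(s,m)$ is $x_0p_{m_1}\cdots x_{i-1}p_{m_i}$ with its suffix $s$ removed.

*(T3).* A code is a concatenation of *blocks* $x_{i-1}p_{m_i}$. These are the odd blocks $10^m$ with $m\ge3$ odd, and the even blocks $011(01)^m$ with $m\ge2$ even. We claim that a block starts at a position of a code if and only if $100$ or $01101$ occurs there.

Every block begins with one of these two words. Conversely, a letter $1$ in an even block is followed by $1$ or by $01$, even when it is the last letter of the block. So $100$ occurs only at the start of an odd block. The factor $11$ occurs in two ways: as the second and third letters of an even block, or across the boundary into an odd block. In the second case it is followed by $00$. So $01101$ occurs only at the start of an even block, which proves the claim.

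Suppose that $w$ has live runs from $q$ and $q'$, and let $u,u'$ be the words leading to these states. Then $uw$ and $u'w$ are codes. By the claim, their blocks start at the same positions of $w$. Take a prefix $y$ of $w$ that ends with a complete block. That block determines its number $m$, so both $uy$ and $u'y$ lead to $(\varepsilon,m)$. By (T2), $u=u'$, and so $q=q'$. ∎

**Positional strategies from tie automata.** The following lemma is also used in Section 4.

**Lemma 8.** *Let $Z$ be a well-ordered set, and let $z^j\in Z^{j+1}$ for each $j\ge N$. Suppose that deleting the last entry of $z^{j+1}$ always gives a tuple $\le_{\rm lex}z^j$. Then there is $z\in Z^\omega$ such that each prefix of $z$ is a prefix of $z^j$ for all large $j$. Moreover, $z_0\dots z_N\le_{\rm lex}z^N$.*

*Proof.* Fix $i$. For $j\ge\max(i,N)$, the truncations of $z^j$ to $i+1$ entries form a non-increasing sequence in the well-order $Z^{i+1}$, so they stabilise. The limits for different $i$ extend one another and define $z$. Taking $i=N$ gives the last assertion. ∎

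*Proof of Theorem 5.* Fix a game graph. Assume that the states are well-ordered, or that Eve's vertices have finite out-degree.

For a vertex $v$, let $S(v)$ be the set of states $q$ such that Eve, playing from $v$, can ensure that the run from $q$ never visits $\bot$. For an edge $e=(v\xrightarrow{c}v')$, let
$$S(e)=\{q\mid\delta(q,c)\in S(v')\}.$$
All these sets contain $\top$ and omit $\bot$, and they are upward closed by (T1). Call $e$ *careful* if $S(v)\subseteq S(e)$.

**Claim 5.1.** *Every edge leaving a vertex of Adam is careful. Every vertex of Eve has a careful outgoing edge.*

*Proof of the claim.* The first assertion holds because Eve's strategy must handle every move of Adam. If $v$ belongs to Eve, then $S(v)$ is contained in the union of the sets $S(e)$ over the edges leaving $v$. If the states are well-ordered, choose $e$ with $\min S(v)\in S(e)$. If there are finitely many edges, the sets $S(e)$ form a finite chain under inclusion, and we choose the largest. ◁

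For each vertex from which Eve wins, fix a winning strategy. Let $H$ be the set of finite paths that start at such a vertex and follow the strategy fixed for it. For $h\in H$, let $q(h)$ be the state reached from the initial state on the label of $h$. A winning strategy never lets this run reach $\bot$, so
$$q(h)\in S(v)\quad\text{whenever }h\in H\text{ ends in }v.\tag{1}$$

Call such a path $h$ *tight* if $q(h)$ is live and is the least element of $S(v)$. By (T2), all tight paths ending in $v$ have the same label, and hence the same length. Well-order the vertices and edges, and view a path as the tuple of its first vertex followed by its edges. If some tight path ends in $v$, let $h_v$ be the lexicographically least one.

We define a positional strategy $\tau$. At a vertex $v$ of Eve for which $h_v$ exists, $\tau$ takes the edge $e$ that the fixed strategy takes after $h_v$. This edge is careful, since (1) applied to $h_ve$ gives $\min S(v)\in S(e)$. At Eve's other vertices, $\tau$ takes any careful edge.

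Consider a play consistent with $\tau$ from a vertex $v_0$ that is winning for Eve. Let $v_0,v_1,\dots$ be its vertices, $e_0,e_1,\dots$ its edges, and $w$ its label. Let $q_0,q_1,\dots$ be the run on $w$ from the initial state.

By (1), $q_0\in S(v_0)$. All the edges $e_j$ are careful, so $q_j\in S(v_j)$ for every $j$. In particular, the run avoids $\bot$. If it reaches $\top$, then $w\in W$. Assume from now on that it is live.

**Claim 5.2.** *For every $j$, the state $q_j$ is the least element of $S(v_j)$.*

*Proof of the claim.* Suppose that $q\in S(v_j)$ and $q<q_j$. The run from $q$ on $w_{\ge j}$ avoids $\bot$, because the edges are careful. It avoids $\top$, because by (T1) it never exceeds the run from $q_j$. So both runs are live, contradicting (T3). ◁

We show by induction that $h_{v_j}$ exists for every $j$. The empty path at $v_0$ is tight by Claim 5.2. Suppose that $h_{v_j}$ exists. Its state is then $q_j$, so its label is $w_{<j}$ by (T2). The path $h_{v_j}e_j$ lies in $H$, either because $v_j$ belongs to Adam or by the definition of $\tau$. Its state is $q_{j+1}$, so it is tight. Thus $h_{v_{j+1}}$ exists, and
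$$h_{v_{j+1}}\le_{\rm lex}h_{v_j}e_j .$$

Lemma 8 now gives an infinite path each of whose prefixes is a prefix of some $h_{v_j}$. This path has label $w$, starts at a winning vertex, and follows the winning strategy fixed for that vertex. Therefore $w\in W$. ∎

*Proof of Theorem 1.* A clopen set is Wadge equivalent to one of $\emptyset$, $\{0,1\}^\omega$ and $1\{0,1\}^\omega$. For these objectives at most the first move matters, so they are positional for both players.

For any other $A$, take $W=\mathsf{FirstError}(B)$ from Proposition 4. Item 1 follows from Lemma 7 and Theorem 5. For item 2, reverse the order of $\mathcal A$ and exchange the names of $\bot$ and $\top$. The result still satisfies (T1)–(T3), and the complement of $W$ fits it. The first part of Theorem 5 then applies with the players exchanged. ∎

**Remark 9.** Every $A\subseteq\mathbb N^\omega$ is likewise Wadge equivalent to an objective with both properties, over a countable alphabet. Take $\mathbb N^*$ as the set of live states, ordered in type $\omega$ with the initial state $\varepsilon$ first. Take the nonempty sequences as letters. For $s\in\mathbb N^*$ and $a\in\mathbb N$, the letter $sa$ sends the state $s$ to $sa$, all larger states to $\top$, and all smaller states to $\bot$. Conditions (T1)–(T3) are immediate, and every live state can reach both sinks. The map $x\mapsto(x_{<1})(x_{<2})\cdots$ is a homeomorphism onto the closed set of words with a live run from $\varepsilon$. The proofs of Proposition 4 and Theorem 1 apply with this map in place of $\varphi$.

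## 4 A prefix-independent variant

To obtain prefix-independence, we let runs start at any time and in any state. A winning sink would then make every word winning. We need a different automaton, in which the advantage of a high starting state wears off along encoded words.

**Definition of $\mathcal B$ and $\mathsf{Peaks}$.** With the numbers $m_i$ of Section 1, encode $x\in\{0,1\}^\omega$ by
$$\psi(x)=1^{m_1^2}0^{m_1^2}\;1^{m_2^2}0^{m_2^2}\;1^{m_3^2}0^{m_3^2}\cdots .$$
The automaton $\mathcal B$ has a least state $\bot$, which is a sink. Its other states are the triples
$$(k,\uparrow,n)\ \text{ with }k\ge1,\qquad\qquad(k,\downarrow,n)\ \text{ with }0\le k<n^2,$$
where $k\in\mathbb N$ is the *height* and $n\in\{1,2,\dots\}\cup\{\infty\}$. We well-order them lexicographically, with ${\uparrow}<{\downarrow}$. The letter $1$ acts by
$$(k,\uparrow,n)\mapsto(k+1,\uparrow,n),\qquad(0,\downarrow,n)\mapsto(1,\uparrow,n),\qquad(k,\downarrow,n)\mapsto(k+1,\uparrow,\infty)\ \text{ for }k\ge1 .$$
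The letter $0$ acts by
$$(k,\downarrow,n)\mapsto(k-1,\downarrow,n),\qquad
(k,\uparrow,n)\mapsto\begin{cases}(k-1,\downarrow,m)&\text{if }k=m^2\text{ with }m\in\mathbb N\text{ and }n\ge\lfloor m/2\rfloor,\\(k-2,\downarrow,\infty)&\text{otherwise.}\end{cases}$$
A triple of negative height stands for $\bot$. In the first case of the last rule, we say that the state *passes the test*.

Let $\mathsf{Safe}$ be the set of words $w$ such that, for some $i$ and some state $q$, the run from $q$ on $w_{\ge i}$ avoids $\bot$. There are countably many states, so $\mathsf{Safe}\in\boldsymbol\Sigma^0_2$. Define
$$\mathsf{Peaks}(A)=\{w\in\mathsf{Safe}\mid w\text{ shares no infinite suffix with any }\psi(x),\ x\notin A\}.$$
This objective is prefix-independent.

**Lemma 10.** *The automaton $\mathcal B$ is monotone.*

*Proof.* The letter $1$ raises every height by exactly one, and it is monotone on the states of each fixed height.

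For the letter $0$, list the states of height $k\ge1$ in increasing order.

- First come the $\uparrow$-states that fail the test, with image $(k-2,\downarrow,\infty)$.
- Next come the $\uparrow$-states that pass it, if any, with image $(k-1,\downarrow,\sqrt k)$.
- Last come the states $(k,\downarrow,n)$, with image $(k-1,\downarrow,n)$, where $n>\sqrt k$.

These images are non-decreasing. They all lie between $(k-2,\downarrow,\infty)$ and $(k-1,\downarrow,\infty)$, and states of height $0$ go to $\bot$. This gives monotonicity across heights. ∎

The run on $\psi(x)$ from $(0,\downarrow,1)$ is called *canonical*. On the block $1^{m_i^2}0^{m_i^2}$, it climbs through the states $(k,\uparrow,m_{i-1})$ up to the *peak* $k=m_i^2$. There it passes the test, since $m_{i-1}=\lfloor m_i/2\rfloor$. It then descends through the states $(k,\downarrow,m_i)$ to height $0$. In particular, $\psi(x)\in\mathsf{Safe}$.

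For a prefix $u$ of some $\psi(x)$, let $r_u$ be the state of the canonical run after $u$. The map $u\mapsto r_u$ is injective. Indeed, a number $n$ determines the sequence of blocks up to $1^{n^2}0^{n^2}$ (the empty sequence if $n=1$). The state $(k,\uparrow,n)$ corresponds to this sequence followed by $1^k$. The state $(k,\downarrow,n)$ corresponds to this sequence without its last $k$ letters.

**Complexity of $\mathsf{Peaks}$.**

**Lemma 11.** *We have $A\le_W\mathsf{Peaks}(A)$. If $A$ belongs to one of the classes listed in Theorem 2, then so does $\mathsf{Peaks}(A)$.*

*Proof.* Any suffix of $\psi(x)$ reveals all but finitely many of the numbers $m_i$, and so determines $x$. Since $\psi(x)\in\mathsf{Safe}$, we get $\psi^{-1}(\mathsf{Peaks}(A))=A$.

For $u\in\{0,1\}^*$ and $k\in\mathbb N$, let $f_{u,k}(x)=u\,\psi(x)_{\ge k}$. This map is continuous and injective, so it is a homeomorphism onto a closed set. The union $D$ of these countably many closed sets is in $\boldsymbol\Sigma^0_2$. Writing $X^c$ for the complement of $X$, we have
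$$\mathsf{Peaks}(A)=(\mathsf{Safe}\setminus D)\cup\bigcup_{u,k}f_{u,k}(A),\qquad
\mathsf{Peaks}(A)^c=\mathsf{Safe}^c\cup\bigcup_{u,k}f_{u,k}(A^c).$$
Both $\mathsf{Safe}\setminus D$ and $\mathsf{Safe}^c$ are in $\boldsymbol\Delta^0_3$. The first identity handles $\boldsymbol\Sigma^0_\alpha$, $\boldsymbol\Sigma^1_n$ and $\boldsymbol\Pi^1_n$, which are closed under countable unions. The second handles $\boldsymbol\Pi^0_\alpha$. ∎

**Positionality of $\mathsf{Peaks}$.** A *subrun* on $w$ is a sequence $(q_j)_{j\ge N}$ of states other than $\bot$ such that $q_{j+1}\le\delta(q_j,w_j)$ for all $j\ge N$. By monotonicity, a word with a subrun is in $\mathsf{Safe}$. The key property of $\mathcal B$ is that an encoded word has essentially one subrun.

**Lemma 12.** *Every subrun on $\psi(x)$ eventually coincides with the canonical run.*

*Proof.* Let $(q_j)$ be the subrun and $(r_j)$ the canonical run. On a letter $1$, the height of the subrun rises by at most one. On a letter $0$, it falls by at least one. The canonical height changes by exactly these amounts. So the height of $q_j$ minus that of $r_j$ is non-increasing. This difference is nonnegative at the end of each block, so it is eventually a constant $d\ge0$. We consider only later times.

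Let $j$ be the time of the peak of block $i$. Then $q_j\le\delta(q_{j-1},1)$, and the latter is an $\uparrow$-state of the same height as $q_j$. Hence $q_j=(m_i^2+d,\uparrow,n)$ for some $n$. The next letter lowers the height by only one, so $q_j$ passes the test. Thus $m_i^2+d$ is a square for all large $i$, which forces $d=0$.

The test now gives $n\ge m_{i-1}$, that is,
$$q_j\ge r_j\quad\text{at every sufficiently late peak }j.\tag{2}$$
It also gives $q_{j+1}\le\delta(q_j,0)=r_{j+1}$. By monotonicity, $q_j\le r_j$ for all large $j$.

Suppose that $q_j<r_j$ at some late time $j$, with the next letter in block $i$. Both states have the same height $k$, and by (2) the time $j$ is not a peak. We check that $q_{j+1}<r_{j+1}$.

- Suppose the next letter is $1$. Then $r_j$ is $(0,\downarrow,m_{i-1})$ or $(k,\uparrow,m_{i-1})$. So $q_j$ has the same arrow and a last coordinate $n<m_{i-1}$. Hence $q_{j+1}\le(k+1,\uparrow,n)<r_{j+1}$.
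- Suppose the next letter is $0$. Then $r_j=(k,\downarrow,m_i)$ with $1\le k<m_i^2$. The image of $q_j$ is $(k-1,\downarrow,n)$ with $n<m_i$, or $(k-1,\downarrow,\sqrt k)$, or $(k-2,\downarrow,\infty)$. Each of these is smaller than $r_{j+1}=(k-1,\downarrow,m_i)$.

So the strict inequality persists until the next peak, contradicting (2). ∎

**Lemma 13.** *The objective $\mathsf{Peaks}(A)$ is positional for every $A$.*

*Proof.* Fix a game graph, and a winning strategy from each vertex where Eve has one. Let $T$ be the forest whose nodes are the finite paths that start at such a vertex and follow its strategy. The edge of $T$ from $h$ to $he$ carries the label of $e$. By prefix-independence, every infinite path of $T$, from any node, has its label in $\mathsf{Peaks}(A)$.

We first divide $T$ into layers, following the method of [10, Lemma 4.5] and [11].

**Claim 13.1.** *One can give each node $t$ an ordinal $\ell(t)$ and a state $q(t)\ne\bot$ so that, for each edge $t\xrightarrow{c}t'$ of $T$, either $\ell(t')<\ell(t)$, or $\ell(t')=\ell(t)$ and $q(t')=\delta(q(t),c)$.*

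*Proof of the claim.* We proceed by transfinite recursion, keeping the set of treated nodes closed under descendants. Suppose that the set $R$ of untreated nodes is nonempty. We show that there are $t\in R$ and $q\ne\bot$ such that the run from $q$ avoids $\bot$ along every path from $t$ inside $R$.

Otherwise, from every node of $R$, every state $q\neq\bot$ is sent to $\bot$ by some nonempty finite path inside $R$. Enumerate the countably many pairs $(i,q)$ with $i\in\mathbb N$, and build a path in $R$ in stages. At the stage for $(i,q)$, first extend the path to length at least $i$. Then extend it, if necessary, until the run started in $q$ at position $i$ has reached $\bot$. The resulting infinite path has its label outside $\mathsf{Safe}$, a contradiction.

Now treat $t$ and all its descendants in $R$. The paths from $t$ to these nodes lie in $R$. Give each of these nodes the current ordinal, and the state reached from $q$ along its path from $t$. A child is always treated no later than its parent, so the claim follows. ◁

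Well-order $T\cup\{\square\}$, with a new symbol $\square$ as its greatest element. Suppose that $q(t)=r_u$ for some prefix $u$ of an encoded word; this $u$ is unique. We give $t$ a *signature* with $|u|+1$ entries, by induction on $|u|$:

- If $u=u'c$ and $t$ has a parent $t^-$ with $t^-\xrightarrow{c}t$ and $q(t^-)=r_{u'}$, then $\operatorname{sig}(t)=\operatorname{sig}(t^-)\,t$.
- Otherwise, $\operatorname{sig}(t)=\square^{|u|}\,t$.

Thus a signature consists of some copies of $\square$ followed by the nodes of a path of $T$. On this path, the edge from entry $i$ to entry $i+1$ is labelled $u_i$.

For each vertex $v$ at which some node ends, choose such a node $t_v$ as follows. First minimise $\ell$. Then minimise $q$. If the resulting state has the form $r_u$, minimise the signature lexicographically. Let $\tau$ be the positional strategy that plays at $v$ the move prescribed after $t_v$, and plays arbitrarily where $t_v$ is undefined.

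Consider a play consistent with $\tau$ from a winning vertex, with vertices $v_j$, edges $e_j$ and label $w$. By induction, $t_j=t_{v_j}$ is defined, and $t_j'=t_je_j$ is a child of $t_j$ ending in $v_{j+1}$. We have $\ell(t_{j+1})\le\ell(t_j')\le\ell(t_j)$, so these ordinals are eventually all equal. From then on,
$$q(t_{j+1})\le q(t'_j)=\delta(q(t_j),w_j).$$
So $w$ has a subrun, and $w\in\mathsf{Safe}$.

Suppose that $w$ shares a suffix with $y=\psi(x)$ for some $x\notin A$. Discard the beginning of the play and shift the indices, so that $e_j$ has label $y_j$ for all $j\ge N$. By Lemma 12, we can take $N$ so large that the ordinals above are constant and $q(t_j)=r_{y_{<j}}$ for all $j\ge N$. Then $t_{j+1}$ and $t'_j$ have the same ordinal and the same state. Hence
$$\operatorname{sig}(t_{j+1})\le_{\rm lex}\operatorname{sig}(t_j')=\operatorname{sig}(t_j)\,t_j' .$$

By Lemma 8, these signatures converge to a sequence $z$ with
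$$z_0\dots z_N\le_{\rm lex}\operatorname{sig}(t_N)<_{\rm lex}\square^{N+1}.$$
So $z_i\ne\square$ for some $i\le N$. Every prefix of $z$ is a prefix of some $\operatorname{sig}(t_j)$. Therefore $z_i,z_{i+1},\dots$ is an infinite path of $T$ with label $y_{\ge i}$. This word is not in $\mathsf{Peaks}(A)$, a contradiction. Hence $w\in\mathsf{Peaks}(A)$. ∎

Theorem 2 follows from Lemmas 11 and 13. For its last assertion, take $A$ complete for the class in question.
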